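# Uniform central limit theorems for sieved maximum likelihood estimators on the torus: an isoperimetric threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum likelihood estimator over all densities on $\mathbb T^d$ with spectrum in a regular set of $N$ frequencies, such as a dilated symmetric convex body or a hyperbolic cross. Suppose that $N\log n=o(n)$, and that the true density $p_0$ is positive, has an absolutely convergent Fourier series and has one derivative in $L^2$. We prove that the estimator satisfies the central limit theorem uniformly over every pregaussian class if and only if the $L^2$-approximation error of the sieve is $O(n^{-1/2})$ and $N\Gamma=o(n^{3/2})$. Here $\Gamma$ is a $p_0$-weighted perimeter of the frequency set. For dilated convex bodies the second condition is automatic if $d\le2$. If $d\ge3$ and $p_0$ is not uniform, it reads $N=o(n^{3d/(4d-2)})$. From this threshold on the estimator has an explicit drift, which for spherical truncation is a multiple of $(-\Delta)^{1/2}(1/p_0)$.

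*Keywords and phrases:* density estimation, sieved maximum likelihood estimator, pregaussian class, Toeplitz operator, uniform central limit theorem.

*AMS subject classifications:* Primary 60F17, 62G07; secondary 47B35.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is an i.i.d. sample from a law $\mathbb P$ with density $p_0$ on the torus $\mathbb T^d$. A density estimator $\tilde p_n$ satisfies the *uniform central limit theorem* (UCLT) over a class $\mathcal F$ if

$$\sqrt n\left(\int f(\tilde p_n-p_0)\,d\lambda\right)_{f\in\mathcal F}\tag{1}$$

converges in law in $\ell^\infty(\mathcal F)$ to the $\mathbb P$-Brownian bridge. Such an estimator is efficient for all the integrals $\int f\,d\mathbb P$ at once, as required in the plug-in property of Bickel and Ritov [4]. The limit exists only if $\mathcal F$ is pregaussian, so the most one can ask is a UCLT over *every* pregaussian class.

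On the circle, Nickl [17] obtained UCLTs over Sobolev balls of order $s>1/2$ for the trigonometric series estimator and for a maximum likelihood estimator (MLE) on a trigonometric sieve. See Nickl [16] and Gach and Pötscher [8] for the unsieved MLE. It is observed in [17] that the sieve may grow arbitrarily fast without harming the MLE. There, however, the likelihood is maximized inside a fixed Sobolev ball, which regularizes the estimator whatever the sieve. We remove this ball, so that on the circle the model is that of Fernández-Durán [7], and ask *for which trigonometric sieves the likelihood alone delivers the UCLT over every pregaussian class*.

We answer this question for regular sieves of dimension $N=o(n/\log n)$, and for positive densities with an absolutely convergent Fourier series and one derivative in $L^2$. Apart from a necessary approximation condition, the only obstruction is a bias of order

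$$\frac{(\text{volume of the frequency set})\times(\text{its perimeter})}{n^2}$$

(Theorem 1). If the frequencies fill a symmetric convex body dilated by $H$, this is $H^{2d-1}/n^2$, and we compute the bias exactly to leading order (Theorem 2). In our range it is negligible for $d\le2$, but not for $d\ge3$.

This has two consequences. For $d\le2$ and $t>d/2$, one sieved MLE satisfies the UCLT over every pregaussian class, at every positive density of Sobolev smoothness $t$. For $d\geq 3$, the MLE with the usual degree for smoothness $t<(d-2)/6$ fails to be $\sqrt n$-consistent for some fixed Fourier coefficient, at every smooth positive non-uniform density. For dilated convex bodies the restriction on $N$ has the right order: if $N\log N/n$ is unbounded, the UCLT fails for some pregaussian class. We leave the case $N\log N\asymp n$ open.

UCLTs beyond Donsker classes were obtained for linear estimators by Giné and Nickl [9] and Radulović and Wegkamp [19]. The estimators of Mendelson and Zinn [14] and Bartl and Mendelson [2] handle general classes, but are built from a chaining of the class in question. For maximum likelihood, the general theory of growing models (Portnoy [18], Shen [20]) typically needs $N^2/n\to0$ even for one functional. Lin et al. [12] reach about $n^{2/3}$ parameters for $Z$-estimators after a jackknife correction.

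Our proof treats fluctuations and bias separately, as is common in functional estimation (cf. Koltchinskii and Zhilova [11]). The fluctuations are shown to be subgaussian by an argument of leave-one-out type (cf. El Karoui et al. [6]). For the bias we expand the MLE to an order proportional to $\log n$ and bound the resulting cumulant diagrams in Fourier space. The term of order $1/n$ vanishes, as is known for mixture coordinates (Amari [1]). The main point is that in *every* order the interior of the frequency set contributes nothing. What remains is a boundary trace, of the kind found in the strong Szegő theorem and its multivariate version by Widom [23].

## 2. Notations and Definitions

Let $\lambda$ be the Haar probability measure on $\mathbb T^d$ and $\|\cdot\|_2$ the norm of $L^2=L^2(\lambda)$. Put $e_k(x)=e^{ik\cdot x}$, $\hat g(k)=\int ge_{-k}\,d\lambda$ and $\|g\|_A=\sum_k|\hat g(k)|$. The Sobolev space $W_2^t$ consists of all $g$ with $\sum_k(1+|k|^2)^t|\hat g(k)|^2<\infty$. We write $\nu g=\int g\,d\nu$, and $\mathbb P_n$ for the empirical measure.

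The Brownian bridge $\mathbb G$ is the centered Gaussian process with covariance $\mathbb P(fg)-\mathbb Pf\,\mathbb Pg$. A class $\mathcal F\subset L^2(\mathbb P)$ is *pregaussian* if $\mathbb G$ has a version on $\mathcal F$ whose paths are bounded and uniformly continuous for the covariance metric. In that case $\{f-\mathbb Pf:f\in\mathcal F\}$ is precompact in $L^2(\mathbb P)$, and the expected modulus of continuity of $\mathbb G$ on $\mathcal F$ tends to zero. Convergence in law in $\ell^\infty(\mathcal F)$ is denoted by $\rightsquigarrow_{\ell^\infty(\mathcal F)}$.

Let $\Omega=\Omega_n=-\Omega_n$ be a subset of $\mathbb Z^d$ with $N=N_n$ elements. Let $V$ be the space of real trigonometric polynomials with frequencies in $\Omega$, and $\Pi$ the orthogonal projection of $L^2$ onto $V$. The sieved MLE $p_n^{MLE}$ is a measurable maximizer of $\mathbb P_n\log q$ over

$$\Big\{q\in V:\ q\ge0,\ \int q\,d\lambda=1\Big\},$$

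and $\mathbb P_n^{MLE}$ is the measure with this density. Finally, put

$$\partial_k=\{j\in\Omega:j+k\notin\Omega\},\qquad \gamma(k)=|\partial_k|,\qquad \Gamma=\Gamma_n=\Big(\sum_k\gamma(k)^2|\hat p_0(k)|^2\Big)^{1/2}.\tag{2}$$

Since $2\gamma(k)=|\Omega\triangle(\Omega+k)|$, the function $\gamma$ is even and subadditive. If $p_0\in W_2^1$ and its spectrum generates $\mathbb Z^d$, then $\Gamma$ is therefore of the same order as the number of lattice edges leaving $\Omega$.

## 3. Main Results

### 3.1. General Frequency Sets

**Condition 1.** *The density $p_0$ is strictly positive and $\|p_0\|_A<\infty$.*

This holds for every positive continuous density in $W_2^t$ with $t>d/2$.

**Condition 2.** *We have $\gamma(k)/N\to0$ for each $k\in\mathbb Z^d$. For some $c_0>0$ and all large $n$, $\Omega\subset[-n,n]^d$ and $\gamma(k)\ge c_0N$ whenever $k\notin\Omega$.*

In particular, each $k$ eventually belongs to $\Omega$. For the lattice points of a symmetric convex body one can take $c_0=1/2$: if a linear form separates $k$ from the body, then $\partial_k$ contains each $j\in\Omega$ at which the form is nonnegative. For the hyperbolic cross $\{j:\prod_i\max(1,|j_i|)\le H\}$ one can take $c_0=2^{-d}$, by considering an orthant containing $k$.

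**Theorem 1.** *Suppose that Conditions 1 and 2 hold and that $N\log n=o(n)$. Consider the two requirements*

$$\|p_0-\Pi p_0\|_2=O(n^{-1/2}),\tag{A}$$

$$N\Gamma=o(n^{3/2}).\tag{B}$$

1. *If* (A) *and* (B) *hold, then $\sqrt n(\mathbb P_n^{MLE}-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G$ for every pregaussian class $\mathcal F$.*
2. *Suppose that $\sqrt n(\mathbb P_n^{MLE}-\mathbb P)f$ converges in law to $\mathbb G(f)$ for each single $f\in L^2$. Then* (A) *holds. If $p_0\in W_2^1$, then* (B) *holds as well.*
3. *If* (A) *holds and $p_0\in W_2^1$ is not constant, then*

$$\sqrt n(\mathbb P_n^{MLE}-\mathbb P_n)(1/p_0)=-c_n\frac{N\Gamma}{n^{3/2}}+o_{\mathbb P}(1),\tag{3}$$

*where the $c_n$ are non-random and $0<\liminf c_n\le\limsup c_n<\infty$.*

Under the same standing assumptions, the trigonometric series estimator needs only (A); see Remark 1. Thus (B) is a price paid by maximum likelihood, and it depends on the shape of the sieve. For example, a hyperbolic cross in dimension $d\ge2$ has $N\asymp H(\log H)^{d-1}$ points and perimeter of order $N/\log N$. If $p_0\in W_2^1$ and its spectrum generates $\mathbb Z^d$, then (B) reads $N^2/\log N=o(n^{3/2})$.

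### 3.2. Dilates of a Convex Body

Let $\mathcal K\subset\mathbb R^d$ be a symmetric convex body with outer normal $\nu$ and surface measure $dS$. In this subsection

$$\Omega=H\mathcal K\cap\mathbb Z^d,\qquad H=H(n)\to\infty.\tag{4}$$

Then $N\asymp H^d$, and for $k\ne0$ we have the weak convergence

$$H^{1-d}\sum_{j\in\partial_k}\delta_{j/H}\ \longrightarrow\ \omega_k:=(k\cdot\nu)_+\,dS.\tag{5}$$

Indeed, each coset of $\mathbb Zk$ that meets $\Omega$ contains exactly one point of $\partial_k$. This point is within distance $|k|$ of the place where its line leaves $H\mathcal K$. The cosets project to a lattice in $k^\perp$ of density $|k|$, counted with multiplicity, so (5) is a statement about Riemann sums. In particular Condition 2 holds if $N=o(n)$, and $\Gamma\asymp H^{d-1}$ for non-constant $p_0\in W_2^1$.

Let $\mathcal D$ be the Fourier multiplier with symbol

$$\rho(k)=\frac12\int_{\partial\mathcal K}\operatorname{vol}\big(\mathcal K\setminus(\mathcal K+z)\big)\,|k\cdot\nu(z)|\,dS(z).\tag{6}$$

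The function $\rho$ is a norm. For the Euclidean ball, $\mathcal D$ is a positive multiple of $(-\Delta)^{1/2}$. For the cube $[-1,1]^d$ one finds $\rho(k)=2^{2d-1}\big(1-\frac12(\frac34)^{d-1}\big)\sum_i|k_i|$.

**Theorem 2.** *Let $\Omega$ be given by* (4) *with $N\log n=o(n)$. Suppose that Condition 1 and* (A) *hold, that $p_0\in W_2^1$, and that $\mathcal F$ is pregaussian. Put*

$$\tau_n=\frac{H^{2d-1}}{n^{3/2}},\qquad \mathbb D(f)=\int f\,\mathcal D(1/p_0)\,d\lambda.$$

*If $\tau_n\to\tau<\infty$, then*

$$\sqrt n(\mathbb P_n^{MLE}-\mathbb P)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G-\tau\mathbb D.$$

*If $\tau_n\to\infty$, then $\tau_n^{-1}\sqrt n(\mathbb P_n^{MLE}-\mathbb P)\to-\mathbb D$ in probability in $\ell^\infty(\mathcal F)$.*

We discuss two choices of $H$. The first aims at all pregaussian classes over a whole Sobolev space.

**Corollary 1.** *Let $t>d/2$, and let $\Omega$ be given by* (4) *with $N\log n=o(n)$. The MLE satisfies the UCLT over every pregaussian class at every positive density in $W_2^t$ if and only if*

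$$n^{1/(2t)}=O(H)\qquad\text{and}\qquad H=o\big(n^{3/(4d-2)}\big).$$

*For $d\le2$ the second condition is automatic, and such sequences $H$ always exist. For $d\ge3$ they exist if and only if $t>(2d-1)/3$.*

*Proof.* The positive densities span $W_2^t$, and the norm of $I-\Pi:W_2^t\to L^2$ is of order $H^{-t}$. By uniform boundedness, (A) holds for all these densities if and only if $H^{-t}=O(n^{-1/2})$. If $d\ge2$, then $t>1$, and for non-constant $p_0$ condition (B) means $\tau_n\to0$. If $d=1$, then $\gamma(k)\le\min(|k|,N)$, so $\Gamma=O(\sqrt N)$ and (B) holds. Now apply Theorem 1. □

The second choice is the degree that balances squared bias and variance for smoothness $t$.

**Corollary 2.** *Let $\Omega$ be given by* (4) *with $H\asymp n^{1/(2t+d)}$, $t>0$. Let $p_0$ be positive, infinitely differentiable and not constant. The UCLT holds over every pregaussian class if and only if $t>(d-2)/6$. If $t<(d-2)/6$, then for each $k\ne0$ in the spectrum of $1/p_0$, the $k$-th Fourier coefficient of $p_n^{MLE}$ is not $\sqrt n$-consistent.*

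*Proof.* Condition (A) holds, and $\tau_n\asymp n^{(d-2-6t)/(4t+2d)}$. Apply Theorems 1 and 2. □

The failure occurs, for instance, at $p_0(x)=1+\frac12\cos x_1$ on $\mathbb T^3$, which belongs to the sieve. Our last result concerns sieves beyond the range of the theorems.

**Proposition 1.** *Suppose that Condition 1 and* (4) *hold and that $N\log N/n$ is unbounded. Then there is a pregaussian class $\mathcal F$ for which $\sqrt n(\mathbb P_n^{MLE}-\mathbb P)$ is not bounded in probability in $\ell^\infty(\mathcal F)$.*

## 4. Proofs

In Sections 4.1–4.6 we assume Conditions 1 and 2, and that $\varepsilon=N/n$ satisfies $\varepsilon\log n\to0$. We take $n$ large. Constants $c,C$ may depend on $p_0$ and on the sequence of sieves, but not on $n$ or on the size of the graphs below.

### 4.1. Preliminary Results

Put $p=\Pi p_0$, $w=1/p$, $w_0=1/p_0$ and $d\mu=p\,d\lambda$. Then $\|p-p_0\|_A\to0$, and $\|w-w_0\|_A\to0$ by Wiener's lemma. In particular $\mu$ is a probability measure in the sieve. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. This norm is uniformly equivalent to $\|\cdot\|_2$.

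Let $W=wV$, which contains the constants. Let $K$ be the orthogonal projection of $L^2(\mu)$ onto $W$, and $Q=I-K$. The kernel of $K$ with respect to $\mu$ is denoted by $K(x,y)=K_x(y)$. Since $\|g\|_\infty\le C\sqrt N\|g\|$ on $W$, we have $\|K_x\|^2=K(x,x)\le CN$. For a finite measure $\xi$ put $K\xi=\int K_x\,d\xi(x)$. An event is called *negligible* if its probability is $O(n^{-a})$ for every $a$.

We use three known facts.

**(F1)** If $Y_1,\dots,Y_r$ are i.i.d. with law $\mu$ and $r\ge n/3$, then

$$\tfrac12\|g\|^2\le r^{-1}\sum_ig(Y_i)^2\le2\|g\|^2\quad\text{for all }g\in W,$$

except on an event of probability at most $2Ne^{-cn/N}$, which is negligible. This is the matrix Chernoff inequality [22, Theorem 1.1] for the operators $K_{Y_i}\otimes K_{Y_i}$.

**(F2)** Let $\sigma$ be uniform on $\{\pm1\}^r$, and let $\sigma^i$ be $\sigma$ with the $i$-th sign changed. If $\sum_i(F(\sigma^i)-F(\sigma))^2\le v$ everywhere, then $\Pr(|F-\mathbb EF|>x)\le2e^{-cx^2/v}$ [5, Theorem 5.3].

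**(F3)** Let $\mathcal G$ be countable with $0\in\mathcal G$, and let $Z$ be a centered process on $\mathcal G$ with $Z(0)=0$. If $\Pr(|Z(f)-Z(g)|>x)\le2\exp(-cx^2/\mathbb E\mathbb G(f-g)^2)$ for all $f,g,x$, then $\mathbb E\sup_{\mathcal G}|Z|\le C\,\mathbb E\sup_{\mathcal G}|\mathbb G|$. This follows from Talagrand's majorizing measure theorem [21, Section 2.1].

We identify a function on $\mathbb T^d$ with the operator of multiplication by it, and write $[A,B]=AB-BA$. For an operator $A$ with Fourier matrix $(A_{j,k})$, let $A[x,y]$ be its kernel with respect to $\lambda$. Thus $K(x,y)=K[x,y]w(y)$. Put

$$A^\vee(m)=\sup_j|A_{j+m,j}|,\qquad A^\Sigma(m)=\sum_j|A_{j+m,j}|,$$

$$\|A\|_{(0)}=\|A^\vee\|_{\ell^1},\qquad\|A\|_{(1)}=\|A^\Sigma\|_{\ell^1},\qquad\|A\|_{(2)}=\|A^\Sigma\|_{\ell^2}.$$

The norm $\|A\|_{(1)}$ bounds both $\sup|A[x,y]|$ and the trace norm of $A$ on $L^2$. We have $\|g\|_{(0)}=\|g\|_A$, $\|\Pi\|_{(0)}=1$ and $\|\Pi\|_{(1)}=N$. Young's inequality and a direct computation give

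$$\|A_1AA_2\|_{(i)}\le\|A_1\|_{(0)}\|A\|_{(i)}\|A_2\|_{(0)}\quad(i=0,1,2),\qquad \|[g,\Pi]\|_{(i)}=2\|\gamma\hat g\|_{\ell^i}\quad(i=1,2).\tag{7}$$

Let $R$ be the inverse of the Toeplitz operator $\Pi w\Pi$ on $V$, extended by zero on the orthogonal complement of $V$ in $L^2$.

**Lemma 1.** *We have $K=wR$ and $K-\Pi=[w,\Pi]R$. Moreover,*

$$\|K\|_{(0)}\le C,\qquad\|K\|_{(1)}\le CN,\qquad\|K-\Pi\|_{(1)}=o(N),\qquad\|[w,\Pi]\|_{(2)}+\|K-\Pi\|_{(2)}\le C\Gamma.$$

*Finally, $\|Kw^r-w^r\|\le C^r\Gamma/N$ for all integers $r\ge0$, and $\|Kf-f\|\to0$ for each $f\in L^2$.*

*Proof.* We have $\Pi wR=\Pi$. Hence $\langle g-wRg,wv\rangle=\int(g-wRg)v\,d\lambda=0$ for $v\in V$, and both identities follow.

Next we show that $\|R\|_{(0)}\le C$. This is a uniform form of Wiener's lemma for matrices (cf. Baskakov [3]), and we use Newman's argument [15]. Choose $a>0$ with $\|1-aw_0\|_\infty<1$. There are a fixed trigonometric polynomial $v$, of degree $D$ say, and $\vartheta<1$ such that $h=1-aw-v$ satisfies $\|v\|_\infty+\|h\|_A\le\vartheta$ for large $n$. On $V$,

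$$R=a\sum_{r\ge0}(\Pi(v+h)\Pi)^r.$$

Multiply out the $r$-th power and expand each factor $h$ in its Fourier series. A resulting term is a product of $s$ coefficients of $h$ and an operator of norm at most $\|v\|_\infty^{r-s}$. The matrix of this operator occupies at most $(2rD+1)^d$ diagonals. Therefore $\|R\|_{(0)}\le a\sum_r(2rD+1)^d\vartheta^r\le C$, and $\|R\|_{(1)}\le CN$.

The displayed bounds now follow from (7) and $[w,\Pi]=-w[p,\Pi]w$. For the third one, note that $\sum_k\gamma(k)|\hat p_0(k)|=o(N)$ by dominated convergence.

The functions $1$ and $w$ belong to $W$. For $r\ge2$, Condition 2 and the Leibniz rule for commutators give

$$\|Kw^r-w^r\|\le C\|(I-\Pi)w^{r-1}\|_2\le CN^{-1}\|[w^{r-1},\Pi]\|_{(2)}\le C^r\Gamma/N.$$

The last claim holds because $w\Pi(p_0f)\in W$ converges to $f$. □

Consider a finite connected multigraph with a root $o$, loops being allowed. Orient each edge $e$ from $e^-$ to $e^+$. Attach an operator $A_e$ with $\|A_e\|_{(1)}<\infty$ to each edge, and a weight $g_v$ with $\|g_v\|_A<\infty$ to each vertex. Put

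$$F(x_o)=\int\prod_eA_e[x_{e^-},x_{e^+}]\prod_vg_v(x_v)\prod_{v\ne o}d\lambda(x_v).$$

**Lemma 2.** *For every spanning tree $T$,*

$$\|F\|_\infty\le\prod_{e\in T}\|A_e\|_{(0)}\prod_{e\notin T}\|A_e\|_{(1)}\prod_v\|g_v\|_A.$$

*The same product bounds $\|F\|_2$ after either one factor $\|A_e\|_{(1)}$ is replaced by $\|A_e\|_{(2)}$, or one factor $\|g_v\|_A$ is replaced by $\|g_v\|_2$.*

*Proof.* Expand everything in Fourier series, with matrix indices $(j_e+m_e,j_e)$ on the edges and frequencies $m_v$ at the vertices. Integration imposes one linear relation at each $v\ne o$. Given all $m_e$, all $m_v$, and the $j_e$ with $e\notin T$, these relations determine the $j_e$ with $e\in T$, as one sees by removing the leaves of $T$ in turn. The resulting term has frequency $\sum m_e+\sum m_v$ in $x_o$. So $|\hat F|$ is dominated by the convolution of the sequences $A_e^\vee$ ($e\in T$), $A_e^\Sigma$ ($e\notin T$) and $|\hat g_v|$. Apply Young's inequality. □

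A *diagram* $G$ is a rooted connected multigraph whose edges are either solid or dotted. Its value is

$$F_G(x_o)=\int\prod_{e\text{ solid}}K(x_{e^-},x_{e^+})\prod_{v\ne o}d\mu(x_v).$$

We say that $G$ has $\ell$ cycles if $\ell$ edges lie outside a spanning tree. A dotted edge carries the kernel $1$, for which our three norms equal one. If $G$ has $\ell$ cycles and $|G|$ edges, Lemmas 1 and 2 give

$$\|F_G\|_\infty\le C^{|G|}N^\ell.\tag{8}$$

The next lemma is where the perimeter replaces the volume.

**Lemma 3.** *Let $\ell\ge1$ and $b=\sum_Ga_GF_G$. Suppose that each $G$ has $\ell$ cycles and at most $6\ell$ edges, and is connected by its solid edges. If $\mu b=0$, then*

$$\|b\|\le C^\ell N^{\ell-1}(1+\Gamma)\sum_G|a_G|.$$

*Proof.* Call an error *admissible* if its $L^2$-norm is at most $C^\ell N^{\ell-1}(1+\Gamma)$. We claim that $F_G=c_Gw^\ell$ up to an admissible error, for some number $c_G$.

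If $G$ has a dotted edge, use a solid spanning tree in Lemma 2 and take $c_G=0$. Otherwise orient a spanning tree away from the root, and write $K(x,y)=K[x,y]w(y)$ and $d\mu=p\,d\lambda$. The factors $w$ of the tree edges cancel the factors $p$. Thus $F_G$ is a $\lambda$-integral with the operator $K$ on each edge and $\ell$ factors $w$ at vertices. We modify it by three kinds of moves.

(i) On an edge that is not a bridge, replace $K$ by $\Pi$. Some spanning tree avoids this edge, so the error is admissible by Lemma 2 and $\|K-\Pi\|_{(2)}\le C\Gamma$. Do this for all such edges, one at a time.

(ii) Move a factor $w$ from one end of such an edge to the other. In the error this edge carries $\pm[w,\Pi]$, so the error is again admissible.

(iii) Take a bridge with no further bridge beyond it, as seen from the root. Using (ii), collect at its far end all factors $w$ beyond it, say $r$ of them. By translation invariance, integrating out the other vertices beyond the bridge gives a constant. This constant is at most $N^{\ell'}$ in modulus, where $\ell'$ is the number of cycles removed. The bridge then produces the weight $Kw^r$ at its near end. Replace this weight by $w^r$. By Lemmas 1 and 2 the error is admissible.

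Repeat (iii) until no bridge is left, and then move all factors $w$ to the root. The result is $c_Gw^\ell$. We made $O(\ell^2)$ moves, so the claim follows.

Consequently $b=c'w^\ell+b'$, where $c'$ is a number and $b'$ satisfies the asserted bound. Since $\mu b=0$, we have $|c'|\,\mu(w^\ell)\le\|b'\|$. As $w$ is bounded above and below, $\|c'w^\ell\|\le C^\ell\|b'\|$. □

### 4.2. Expansion of the Estimator

Until Proposition 2, the sample is drawn from $\mu$. Put $\xi=\mathbb P_n-\mu$. By considering scalar multiples of a density, one sees that the MLEs are the functions $p(1+u)$, where $u$ maximizes

$$\mathcal L(u)=\mathbb P_n\log(1+u)-\mu u\quad\text{over }\{u\in W:1+u\ge0\}.$$

The gradient of $\mathcal L$ is $K(\mathbb P_n/(1+u))-1$. We first solve

$$K\Big(\frac{\mu+z\xi}{1+u(z)}\Big)=1\tag{9}$$

as a formal power series $u(z)=\sum_{s\ge1}z^su_s$ with $u_s\in W$. Equation (9) is equivalent to

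$$u=z\sum_{r\ge0}(-1)^rK(u^r\xi)+\sum_{r\ge2}(-1)^rK(u^r\mu),\tag{10}$$

which determines the $u_s$ recursively, starting from $u_1=K\xi$. Pairing (9) with $1+u(z)$ shows that $\mu u_s=0$ for all $s$.

By (10), $u_s(x)$ is a sum, with signs, of integrals over plane trees. The root is fixed at $x$ and has one child, and each edge carries $K(\cdot,\cdot)$. Exactly $s$ vertices are *marked* and are integrated against $\xi$. The remaining non-root vertices have at least two children and are integrated against $\mu$. Such a tree has fewer than $2s$ edges, so there are at most $C^s$ of them.

The moment-cumulant formulas (see, e.g., McCullagh [13]) give

$$\mathbb E\prod_{i=1}^q\xi g_i=\sum_\pi\prod_{B\in\pi}\Big(n^{1-|B|}\sum_{\pi'}(-1)^{|\pi'|-1}(|\pi'|-1)!\prod_{B'\in\pi'}\mu\prod_{i\in B'}g_i\Big).\tag{11}$$

Here $\pi$ runs over the partitions of $\{1,\dots,q\}$ without singletons, and $\pi'$ over the partitions of $B$.

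To compute $\mathbb Eu_s(x)^r$, glue $r$ trees at their roots and apply (11) to the $q=rs$ marked vertices. For each term, identify the vertices within each $B'$, and join the $|\pi'|$ vertices arising from each $B$ by a dotted path. This gives a diagram with $\ell=q-|\pi|$ cycles, multiplied by $n^{-\ell}$. We have $q/2\le\ell<q$. The diagram has at most $6\ell$ edges and is connected by its solid edges.

We count the coefficients. The sum $\sum_{\pi'}(|\pi'|-1)!$ is the number of cyclically ordered partitions of $B$, which is at most $2^{|B|}(|B|-1)!$. The sum of $\prod_B(|B|-1)!$ over all partitions with $q-\ell$ blocks is the number of permutations with $q-\ell$ cycles. This is the coefficient of $y^{q-\ell}$ in $y(y+1)\cdots(y+q-1)$, and so is at most $2^qq^\ell$. Since $q\le2\ell$, we conclude that

$$\mathbb Eu_s^r=\sum_{q/2\le\ell<q}n^{-\ell}\sum_{G\text{ with }\ell\text{ cycles}}a_GF_G,\qquad\sum_{G\text{ with }\ell\text{ cycles}}|a_G|\le(Cq)^\ell.\tag{12}$$

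Put $s_0=\lceil10\log n\rceil$. By (8), (12) and $\varepsilon\log n\to0$,

$$\sup_x|\mathbb Eu_s(x)^r|\le2(Cq\varepsilon)^{q/2}\qquad\text{for }q=rs\le4s_0.\tag{13}$$

Define $\tilde u=\sum_{s\le s_0}u_s$ and $\bar u=\mathbb E\tilde u$.

**Lemma 4.** *There is a set $\mathcal E$ of samples, with negligible complement, on which $\mathcal L$ has a unique maximizer $u^*$, and*

$$\|u^*\|_\infty\le\tfrac12,\qquad\nabla\mathcal L(u^*)=0,\qquad\|u^*-\tilde u\|\le n^{-8}.$$

*The random function $U=u^*1_{\mathcal E}$ satisfies $\|\mathbb EU-\bar u\|=O(n^{-8})$.*

*Proof.* By Bernstein's inequality for trigonometric polynomials, there is a grid of $(Cn)^d$ points on which $\max|g|\ge c\|g\|_\infty$ for every $g\in W$. For $s\le s_0$, use (13) with $r=2\lceil s_0/s\rceil$, so that $2s_0\le q\le4s_0$. Markov's inequality gives

$$\Pr(\|u_s\|_\infty>20^{-s})\le(Cn)^d(C\varepsilon\log n)^{s_0}.$$

Let $\mathcal E$ be the set on which $\|u_s\|_\infty\le20^{-s}$ for all $s\le s_0$ and the inequalities of (F1) hold. Its complement is negligible.

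On $\mathcal E$, the polynomial $\sum_{s\le s_0}z^su_s$ has sup-norm at most $1/4$ for complex $|z|\le4$. Insert it into (9). The difference of the two sides is holomorphic in this disc, has norm at most $C\sqrt N$, and vanishes to order $s_0+1$ at zero. Schwarz's lemma at $z=1$ gives

$$\|\nabla\mathcal L(\tilde u)\|\le C\sqrt N\,4^{-s_0}\le n^{-10}.$$

On the ball $\|u-\tilde u\|\le n^{-8}$ we have $\|u\|_\infty\le1/2$, so the Hessian of $\mathcal L$ is at most $-\frac29I$ there. Hence the concave function $\mathcal L$ has a unique maximizer, which lies in the interior of this ball. The last claim follows from the Cauchy-Schwarz inequality, since $\mathbb E\|\tilde u\|^2\le C$ by (13). □

**Lemma 5.** *For every real trigonometric polynomial $f$, $n\operatorname{Var}\langle\tilde u-u_1,f\rangle\to0$.*

*Proof.* Apply (11) to two disjoint trees, whose roots carry the weight $f$ and are integrated against $\mu$. In $\operatorname{Var}\langle u_s,f\rangle$, only partitions with a block meeting both trees remain. The resulting graph is connected and has $\ell-1$ cycles, while its coefficient still contains $n^{-\ell}$, with $\ell\ge s$. Lemma 2 and the count leading to (12) give

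$$\operatorname{Var}\langle u_s,f\rangle\le C\|f\|_A^2N^{-1}(Cs\varepsilon)^s.$$

The sum of the standard deviations over $2\le s\le s_0$ is $O(\varepsilon/\sqrt N)=o(n^{-1/2})$. □

### 4.3. The Mean of the Estimator

Define a self-adjoint operator $S$ on $L^2(\mu)$ and a linear functional $\beta$ by

$$Sg(x)=K(x,x)g(x)-\int K(x,y)^2g(y)\,d\mu(y),\qquad\beta(f)=\operatorname{tr}(QfKS).$$

Note that $S1=0$.

**Lemma 6.** *Uniformly in $f\in L^2$, we have $|\beta(f)|\le CN(1+\Gamma)\|f\|$ and*

$$n^2\langle\bar u,f\rangle=-\beta(Kf)+O\big(\varepsilon N(1+\Gamma)\|f\|\big).\tag{14}$$

*Proof.* **Step 1:** We have $\beta(f)=\operatorname{tr}(fKS)-\operatorname{tr}(fKSK)$. This is the $\mu$-integral of $f(x)$ times

$$K(x,x)^2-\int K(x,y)^3d\mu(y)-\int K(x,y)^2K(y,y)\,d\mu(y)+\iint K(x,y)K(y,z)^2K(z,x)\,d\mu(y)d\mu(z).$$

These are four diagrams with two cycles each, and $\beta(1)=0$. Lemma 3 gives the bound on $\beta$.

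**Step 2:** By (12) with $r=1$, we can write $\bar u=\sum_{\ell<s_0}n^{-\ell}B_\ell$ with $B_\ell\in W$. For fixed $\mu$ and $W$, the expansion in (12) holds for every sample size with the same coefficients. Since $\mu u_s=0$, it follows that $\mu B_\ell=0$. Lemma 3 now gives

$$\|B_\ell\|\le(C\ell)^\ell N^{\ell-1}(1+\Gamma).$$

As $\sum_{3\le\ell<s_0}(C\ell\varepsilon)^\ell=O(\varepsilon^3)$, the terms with $\ell\ge3$ fit into the remainder in (14). It remains to show that $B_1=0$, and that $\langle B_2,f\rangle=-\beta(f)$ for $f\in W$.

**Step 3:** These identities involve only $\mu$-integrals of products of a bounded number of elements of $W$. By Carathéodory's theorem we may replace $\mu$ by a finitely supported measure with the same integrals. Then $\xi$ is a function, and every operator has a kernel with respect to $\mu$.

Put $a=K\xi$ and $b=Q\xi$. Writing (9) as $u=zK\xi-K[(z\xi-u)u/(1+u)]$, we find

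$$\begin{aligned}u_2&=-K(ab),\\ u_3&=K[bK(ab)+aQ(ab)],\\ u_4&=-K[bu_3-2abu_2+a^3b-u_2^2+a^2u_2-au_3].\end{aligned}$$

The fields $a$ and $b$ are uncorrelated, so $B_1=n\mathbb Eu_2=0$. Their covariance kernels are $K_0/n$ and $Q/n$, where $K_0(x,y)=K(x,y)-1$. The pointwise product of the kernels of $K$ and $Q$ is the kernel of $S$. That of $K_0$ and $Q$ is the kernel of $S_0=S-Q$. We shall use $KS_0=KS$ and $S_0K_0=SK_0=SK$.

The coefficient $B_2$ consists of $n^2\mathbb Eu_3$ and the pairings in $n^2\mathbb Eu_4$. The first is obtained by substituting $K_0(\cdot,y)$ for $a$ and $Q(\cdot,y)$ for $b$, and integrating over $y$. This gives

$$n^2\mathbb E\langle u_3,f\rangle=\operatorname{tr}(fKS_0Q)+\operatorname{tr}(fQS_0K_0)=2\beta(f).$$

In $u_4$, terms of odd degree in $a$ have no nonzero pairing. The other terms are

$$-K\big[bK(aQ(ab))+2abK(ab)-(K(ab))^2-aK(bK(ab))\big].$$

Pairing $a$ with $a$ and $b$ with $b$, and testing against $f$, yields $n^{-2}$ times

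$$-\big[\operatorname{tr}(fKS_0Q)+2\operatorname{tr}(fKS_0)-\operatorname{tr}(fKS_0K)-\operatorname{tr}(fKSK_0)\big]=-3\beta(f).$$

The two contributions add up to $-\beta(f)$. □

### 4.4. The Fluctuations

Put $Z_n(f)=\sqrt n\langle U-\mathbb EU,f\rangle$. This linear process vanishes on constants.

**Lemma 7.** *For every countable $\mathcal G\subset L^2$, we have $\mathbb E\sup_{\mathcal G}|Z_n|\le C\,\mathbb E\sup_{\mathcal G}|\mathbb G|$.*

*Proof.* We may assume that $0\in\mathcal G$ and that $\mathbb Pg=0$ on $\mathcal G$. Then $\|g\|^2\le C\,\mathbb E\mathbb G(g)^2$ on the span of $\mathcal G$.

**Step 1:** Split $\{1,\dots,n\}$ into sets $I,J$ of size at least $n/3$, and let $X'$ be an independent copy of the sample. By Jensen's inequality it suffices to bound $U(X)-U(X')$. We pass from $X$ to $X'$ by changing first the coordinates in $I$ and then those in $J$. The two changes are treated alike, so we consider the first.

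For $\sigma\in\{\pm1\}^I$, let $Y_i(\sigma)=X_i'$ if $i\in I$ and $\sigma_i=-1$, and let $Y_i(\sigma)=X_i$ otherwise. For independent uniform signs, the difference to be bounded has the law of $U(Y(\sigma))-U(Y(-\sigma))$.

Choose functions $\phi_I,\phi_J$ on $\mathbb R$ that equal $1/(1+y)$ for $|y|\le1/2$ and have bounded continuous first and second derivatives. Let $\phi_I$ be bounded and nonincreasing, and let $\phi_J'\le-c$. Write $\phi_i$ for $\phi_I$ or $\phi_J$ according to the set containing $i$.

Fix $X,X'$ such that the inequalities of (F1) hold for $X_I$, $X_I'$ and $X_J$. For every $\sigma$, the equation

$$\frac1n\sum_{j=1}^n\phi_j(v(Y_j))K_{Y_j}=1\tag{15}$$

has a unique solution $v=v_\sigma\in W$. Indeed, it is the critical point equation of a concave function, and the terms with $j\in J$ make this function strongly concave. If $Y(\sigma)\in\mathcal E$, then $v_\sigma=U(Y(\sigma))$ by Lemma 4.

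**Step 2:** Fix $\sigma$ and put $\Delta_i=v_{\sigma^i}-v_\sigma$ for $i\in I$. We show that

$$\alpha^2:=\sup_{g\in W,\ \|g\|=1}\ \sum_{i\in I}\langle\Delta_i,g\rangle^2\le C/n.\tag{16}$$

Subtracting the two versions of (15) gives

$$\frac1n\sum_j\big[\phi_j(v_\sigma(Y_j))-\phi_j((v_\sigma+\Delta_i)(Y_j))\big]K_{Y_j}=\zeta_i.\tag{17}$$

Here $\zeta_i$ is a combination of $K_{X_i}$ and $K_{X_i'}$ with coefficients $O(1/n)$, because $\phi_I$ is bounded. Pairing (17) with $\Delta_i$ gives $\|\Delta_i\|\le C\|\zeta_i\|\le C\sqrt N/n$.

The operator $A=-n^{-1}\sum_j\phi_j'(v_\sigma(Y_j))K_{Y_j}\otimes K_{Y_j}$ on $W$ is bounded below by $c$ and does not depend on $i$. Let $g\in W$ be a unit vector and $h=A^{-1}g$. Pairing (17) with $h$ and using Taylor's formula, we get

$$|\langle\Delta_i,g\rangle|\le\frac Cn\big(|h(X_i)|+|h(X_i')|\big)+C\sum_jM_{ij}|h(Y_j)|,\qquad M_{ij}=\frac{\Delta_i(Y_j)^2}n.$$

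By (F1), the row sums of $(M_{ij})$ are at most $CN/n^2$. Since $\Delta_i(Y_j)=\langle\Delta_i,K_{Y_j}\rangle$, the column sums are at most $C\alpha^2N/n$. Schur's test bounds the norm of this matrix by $C\alpha Nn^{-3/2}$. Taking $\ell^2$-norms over $i$ and applying (F1) to $h$, we obtain

$$\alpha\le Cn^{-1/2}+C\varepsilon\alpha.$$

This proves (16).

**Step 3:** By (16) and (F2), the process $g\mapsto\sqrt n\langle v_\sigma-v_{-\sigma},g\rangle$ satisfies the hypothesis of (F3), conditionally on $X,X'$. It agrees with $\sqrt n\langle U(Y(\sigma))-U(Y(-\sigma)),g\rangle$ outside a negligible event. Since $\|U\|\le1/2$, that event contributes at most $C\sup_{\mathcal G}\|g\|\le C\,\mathbb E\sup_{\mathcal G}|\mathbb G|$. □

We return to a sample from $\mathbb P$. Define the non-random functional $\mathbb M_nf=\langle\bar u,f\rangle$, which vanishes on constants.

**Proposition 2.** *Suppose that* (A) *holds. Then $\sqrt n(\mathbb P_n^{MLE}-\mathbb P_n-\mathbb M_n)f=o_{\mathbb P}(1)$ for every $f\in L^2$, and*

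$$\sqrt n(\mathbb P_n^{MLE}-\mathbb P-\mathbb M_n)\rightsquigarrow_{\ell^\infty(\mathcal F)}\mathbb G$$

*for every pregaussian class $\mathcal F$.*

*Proof.* First let the sample come from $\mu$. For a trigonometric polynomial $f$, Lemmas 4, 5 and 1 give

$$Z_n(f)=\sqrt n\,\xi(Kf)+o_\mu(1)=\sqrt n\,\xi f+o_\mu(1).$$

By Lemma 7 and density, this extends to all $f\in L^2$. Lemma 7, applied to differences of nearby elements of $\mathcal F$, shows that $Z_n$ is asymptotically equicontinuous on $\mathcal F$.

By (A), $\int(p_0-p)^2/p\,d\lambda=O(1/n)$. Hence $d\mathbb P^n/d\mu^n$ is bounded in $L^2(\mu^n)$, and $\mathbb P^n(E)\le C\mu^n(E)^{1/2}$ for every event $E$. So both conclusions persist under $\mathbb P$, and $\mathbb P^n(\mathcal E)\to1$. Moreover,

$$\sqrt n\,|(\mu-\mathbb P)f|\le\sqrt n\,\|p_0-\Pi p_0\|_2\,\|f-\Pi f\|_2\to0,$$

uniformly on $\mathcal F$ by precompactness. On $\mathcal E$ we have

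$$\sqrt n(\mathbb P_n^{MLE}-\mathbb P-\mathbb M_n)f=Z_n(f)+\sqrt n\langle\mathbb EU-\bar u,f\rangle+\sqrt n(\mu-\mathbb P)f,$$

where the expectation is still taken under $\mu$. The last two terms vanish uniformly on $\mathcal F$. The finite-dimensional central limit theorem and asymptotic equicontinuity complete the proof. □

**Remark 1.** For the trigonometric series estimator, the process (1) equals $\sqrt n\,\xi(\Pi f)+\sqrt n(\mu-\mathbb P)f$. Under $\mu$, (F1) gives $\mathbb P_n(\Pi f)^2\le C\|f\|^2$ for all $f$ outside a negligible event. Symmetrization and (F3) then give the bound of Lemma 7 for $\sqrt n\,\xi(\Pi f)$. The preceding proof therefore yields the UCLT over every pregaussian class under (A), with no shift.

### 4.5. Proof of Theorem 1

Part 1 follows from Proposition 2 and Lemma 6, because $\sqrt n\|\bar u\|\le CN(1+\Gamma)n^{-3/2}\to0$.

Under the hypothesis of Part 2, the maps $f\mapsto\sqrt n(\mathbb P_n^{MLE}-\mathbb P)f$ are pointwise bounded continuous linear maps from $L^2$ to the space of random variables with convergence in probability. By the Banach-Steinhaus theorem, they are bounded in probability uniformly over the unit ball. At the unit vector in the direction of $p_0-\Pi p_0$, the value is $-\sqrt n\|p_0-\Pi p_0\|_2$. This proves (A). Condition (B) is trivial for constant $p_0$, and otherwise follows from (3) by taking $f=1/p_0$. It remains to prove Part 3.

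**Step 1:** We collect some operator estimates, which are also used for Theorem 2. From $Qw\Pi=0$, $\Pi Q=0$ and $pK=R$ we get

$$QgK=Qw\,(I-\Pi)g\Pi\,R,\qquad KgQ=wR\,\Pi g(I-\Pi)\,Q,\tag{18}$$

and $(I-\Pi)g\Pi=(I-\Pi)p\,(QgK)\,w\Pi$. Therefore

$$\|QgK\|_{HS}^2\asymp\sum_k\gamma(k)|\hat g(k)|^2,\qquad\|QgK\|_{\rm tr}\le C\sum_k\gamma(k)|\hat g(k)|.\tag{19}$$

Call a uniformly bounded sequence of Fourier multipliers $\chi=\chi_n$ *slow* if $\sup_j|\chi(j+k)-\chi(j)|\to0$ for each $k$. A slow multiplier commutes with $\Pi$. Up to $o(1)$ in operator norm, it commutes with each character, and hence with any uniformly convergent sequence of continuous functions. Since $[\chi,R]=-R[\chi,w]R$, it also commutes with $R$, $K$ and $Q$ up to $o(1)$.

The multiplier $\psi=\gamma/N$ is slow, by subadditivity and Condition 2. We claim that

$$\|S-N\psi w\|_{\rm op}=o(N).\tag{20}$$

Indeed,

$$Sg(x)=K[x,x](wg)(x)-\int K[x,y]^2(wg)(y)\,d\lambda(y).$$

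Replacing $K$ by $\Pi$ here gives exactly $N\psi wg$, because the square of the Dirichlet kernel of $\Omega$ has Fourier coefficients $N-\gamma(j)$. Pointwise multiplication of a kernel by $A[x,y]$ multiplies its operator norm on $L^2$ by at most $\|A\|_{(1)}$. So the replacement costs at most $C\|K-\Pi\|_{(1)}=o(N)$.

**Step 2:** Let $p_0\in W_2^1$ be non-constant. Then $\Gamma\ge c$ and $w_0\in W_2^1$. By (7) and $[w_0,\Pi]=-w_0[p_0,\Pi]w_0$, we have $\Gamma\asymp\|\gamma\hat w_0\|_{\ell^2}$.

The subgroup of $\mathbb Z^d$ generated by the spectrum of $w_0$ is generated by finitely many points $k_1,\dots,k_r$ of this spectrum. On this subgroup, subadditivity gives $\gamma(k)\le C|k|\max_i\gamma(k_i)$. Hence $\Gamma\le C\max_i\gamma(k_i)$.

Let $f$ be a fixed symmetric partial sum of the Fourier series of $w_0$ that includes $k_1,\dots,k_r$. Put $T=QfK$, so that $T^*=KfQ$. By (19) and the inequality $\sum\gamma|\hat g|^2\le\|g\|_2\|\gamma\hat g\|_{\ell^2}$,

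$$c\Gamma\le\|T\|_{HS}^2\le C\Gamma,\qquad\|K(w-f)Q\|_{HS}^2\le C\Gamma\|w-f\|_2,\tag{21}$$

with constants independent of $f$. Also $\|T\|_{\rm tr}=O(\Gamma)$ for fixed $f$. Using (20), commuting $\psi$ with $K$, and then using (21), we obtain

$$\frac{\beta(f)}N=\operatorname{tr}(T\psi\,KwQ)+o(\Gamma)=\operatorname{tr}(T\psi T^*)+O\big(\Gamma\|w-f\|_2^{1/2}\big)+o(\Gamma).$$

**Step 3:** Let $\tilde\psi=\max(\psi,c_0)$. The slow multiplier $\tilde\psi-\psi$ vanishes outside $\Omega$, so (18) gives $\|T(\tilde\psi-\psi)\|_{\rm op}\to0$. Moreover, $\tilde\psi$ differs by $o(1)$ from $w^{1/2}\tilde\psi w^{-1/2}$, which is self-adjoint on $L^2(\mu)$ and bounded below by $c_0$. Thus

$$\liminf_n\frac{\beta(f)}{N\Gamma}\ge c-C\|w_0-f\|_2^{1/2},$$

with $c,C$ independent of $f$. By Lemma 6, $|\beta(Kw_0)-\beta(f)|\le CN\Gamma\|Kw_0-f\|$. Taking $f$ close enough to $w_0$, we find $\beta(Kw_0)\asymp N\Gamma$, with positive sign. Now (14) and Proposition 2 give (3). □

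### 4.6. Proof of Theorem 2

Here $1+\Gamma=O(H^{d-1})$. By Lemma 6, the functionals $H^{1-2d}\beta$ and $\tau_n^{-1}\sqrt n\,\mathbb M_n$ are uniformly bounded on $L^2$. It suffices to prove that

$$H^{1-2d}\beta(e_k)\to\rho(k)\int e_kw_0\,d\lambda\qquad(k\ne0).\tag{22}$$

Indeed, (22), (14) and $Kf\to f$ imply that $\tau_n^{-1}\sqrt n\,\mathbb M_nf\to-\mathbb D(f)$ for every $f\in L^2$. The convergence is uniform on $\mathcal F$ by precompactness, and Proposition 2 gives both assertions.

By (19) and (20),

$$\beta(e_k)=N\operatorname{tr}(Qe_kK\psi w)+o(H^{2d-1}).$$

Write $1_{\partial_k}$ for the Fourier projection onto $\partial_k$. Then (18) becomes

$$Qe_kK=Qwe_k1_{\partial_k}R,\qquad Ke_kQ=wR1_{\partial_{-k}}e_kQ.\tag{23}$$

Regard $R$, $K=wR$ and $Q$ as functions of $w$. By (23), $H^{1-d}\operatorname{tr}(Qe_kK\psi w)$ is Lipschitz in $w$ for the sup-norm near $w_0$, uniformly in $H$. In computing its limit we may therefore assume that $w$ is a fixed positive trigonometric polynomial. Then $K-\Pi=[w,\Pi]R$ has trace norm $O(H^{d-1})$.

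The measures $\omega_k$ and $\omega_{-k}$ in (5) are mutually singular. Given $\eta>0$, choose a compactly supported continuous $\chi_0:\mathbb R^d\to[0,1]$ with

$$\int(1-\chi_0)\,d\omega_k+\int\chi_0\,d\omega_{-k}<\eta.$$

The multiplier $\chi(j)=\chi_0(j/H)$ is slow. Since $[e_k,K]=Qe_kK-Ke_kQ$, formulas (23) and (5) give

$$\|Qe_kK-[e_k,K]\chi\|_{\rm tr}\le C\eta H^{d-1}$$

for large $n$. In the same way, $\|e_k1_{\partial_k}-[e_k,\Pi]\chi\|_{\rm tr}\le C\eta H^{d-1}$. Cyclicity of the trace now allows us to replace $K$ by $\Pi$, because

$$\operatorname{tr}\big([e_k,K-\Pi]\,\chi\psi w\big)=\operatorname{tr}\big((K-\Pi)\,[\chi\psi w,e_k]\big)=o(H^{d-1}).$$

As $\eta$ is arbitrary,

$$\operatorname{tr}(Qe_kK\psi w)=\operatorname{tr}(e_k1_{\partial_k}\psi w)+o(H^{d-1})=\sum_{j\in\partial_k}\psi(j)\int e_kw\,d\lambda+o(H^{d-1}).$$

Finally, $H^{-d}\gamma(j)-\operatorname{vol}(\mathcal K\setminus(\mathcal K+j/H))\to0$ uniformly in $j$. By (5) and the symmetry of $\mathcal K$, we get $H^{1-2d}\sum_{j\in\partial_k}\gamma(j)\to\rho(k)$. This proves (22). □

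### 4.7. Proof of Proposition 1

Pass to a subsequence along which $M=M_n=N\log N/n$ satisfies $\sum M_n^{-1/8}<\infty$.

Let $g$ be a density in the sieve. Differentiating the likelihood at $p_n^{MLE}$ towards $g$ gives $\mathbb P_n(g/p_n^{MLE})\le1$, and hence $\mathbb P_ng\le\|p_n^{MLE}\|_\infty$. The sieve contains all translates of a product Fejér kernel of degree $\lfloor cH\rfloor$. Partition $\mathbb T^d$ into equal cubes whose side is a small multiple of $1/H$, and let $L$ be the largest number of observations in one cube. It follows that

$$\|p_n^{MLE}\|_\infty\ge cNL/n.$$

Put $s=M^{3/4}n/N=M^{-1/4}\log N$. We claim that $\Pr(L\ge s)\to1$. This is trivial when $s\le1$. When $s>1$, we have $M<(\log N)^4$ and $s\le\lceil s\rceil\le2s\le n$. A given cube then contains exactly $\lceil s\rceil$ observations with probability at least

$$(cM^{-3/4})^{2s}e^{-Cn/N}=N^{-o(1)}.$$

Multinomial counts are negatively associated [10], so $\Pr(L<s)\le(1-N^{-o(1)})^{cN}\to0$. Thus $\|p_n^{MLE}\|_\infty\ge cM^{3/4}$ with probability tending to one.

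Choose a grid of $O(N)$ points on which $\max|v|\ge\|v\|_\infty/2$ for all $v\in V$. Let $\mathcal F_n$ consist of the functions

$$M^{-1/8}(N\log N)^{-1/2}\,\Pi[x,\cdot],\qquad x\text{ in the grid}.$$

Since $\|\Pi[x,\cdot]\|_2=\sqrt N$, the Gaussian maximal inequality gives $\mathbb E\max_{\mathcal F_n}|\mathbb G|\le CM_n^{-1/8}$. These bounds are summable along the subsequence, so the union $\mathcal F$ of the finite sets $\mathcal F_n$ is pregaussian. On the other hand, with probability tending to one along the subsequence,

$$\sqrt n\,\sup_{f\in\mathcal F}|(\mathbb P_n^{MLE}-\mathbb P)f|\ge M^{-5/8}\big(cM^{3/4}-\|p_0\|_A\big)\to\infty.\qquad\square$$
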